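# Instance-Optimal Hierarchical Queries without a Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the private release of all counts in a tree under root mean squared relative error. Dawson et al. optimize this objective for the Attribution Reporting API by splitting the privacy budget according to a prior on the counts. We prove that the prior is unnecessary. On every tree and every dataset, one algorithm matches, up to absolute constants, every differentially private mechanism that is told the dataset in advance and must remain accurate when a few records are added at each leaf. We also show that the optimal worst-case error at threshold $\tau$ under pure $\varepsilon$-DP is $\Theta(\log^{3/2}(\varepsilon\tau)/(\varepsilon\tau))$, independently of the depth and size of the tree. For a single summary report, with arbitrary keys and post-processing, it is $\widetilde\Theta((\varepsilon\tau)^{-1/2})$.

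**Keywords:** differential privacy, hierarchical aggregation, relative error, instance optimality

## 1. Introduction

Conversion counts are often reported along a hierarchy, such as campaign, location and day. Their sizes vary greatly, so accuracy is measured relative to each count, with a threshold $\tau$ in the denominator for small counts. Dawson et al. [1] study this task under differential privacy (DP). They extend the least-squares post-processing of [2, 3] to arbitrary trees and choose the budget of each level greedily. The best budget depends on the private counts, so they tune it on historical or simulated data. This leaves three questions:

- How much accuracy is lost without such a prior?
- Must the error grow with the depth of the tree?
- How much is lost by fixing all measurements in advance?

Our main result is that the prior is worth only constant factors (Theorem 9). The comparison is with all private mechanisms, including biased, nonlinear and adaptive ones. In particular, one algorithm competes on every dataset with the best per-node budget tuned to the *true* counts, and it is minimax optimal up to constants on every tree. For small $\varepsilon$ it has the same privacy parameters as its competitors, and for the remaining $\varepsilon\le1$ it loses a constant factor in them. It runs in polynomial time except for one public noise-design step.

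The first stage of this algorithm is efficient and already removes all dependence on the tree. It has error $O(\log^{3/2}(2\varepsilon\tau)/(\varepsilon\tau))$ under pure DP, which is tight (Theorem 7). Every mechanism with data-independent noise has unbounded error as the depth grows. Some interaction is necessary, since with one summary report the optimal exponent of $\varepsilon\tau$ is halved (Theorem 13).

The closest theoretical work is by Ghazi et al. [4]. For the error of the *worst* node, they show that pure DP requires additive error $\Omega(d/\varepsilon)$ at depth $d$, even when multiplicative error is allowed. Recent bounds for finding heavy nodes also depend on the depth [5, 6]. Our results show that this dependence disappears for any fixed weighted average over nodes. Data-dependent methods such as iReduct [7], DAWA [8] and PrivTree [9] adapt the noise or the partition to the data. To our knowledge, none has a constant-factor guarantee against all private mechanisms for this problem.

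Sections 2 and 3 give the definitions. Sections 4–6 develop the algorithm, and Section 7 treats single reports. Full proofs are in the appendices.

## 2. Preliminaries

Throughout, $0<\varepsilon\le1$, $0\le\delta\le\varepsilon/10$, and $\theta:=\varepsilon\tau\ge1$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants, and logarithms are to base 2.

### 2.1 Differential Privacy

Let $T$ be a public rooted tree with $n$ nodes, and let $T_v$ be the subtree at $v$. A dataset $x$ assigns a nonnegative integer number of records to each leaf. Two datasets are *neighbors* if they differ by adding one record. Changing a row in the sense of [1] amounts to at most two such steps.

**Definition 1 (DP [10]).** A mechanism $M$ is $(\varepsilon,\delta)$-DP if $\Pr[M(x)\in B]\le e^\varepsilon\Pr[M(x')\in B]+\delta$ for all neighbors $x,x'$ and all events $B$. It is $\varepsilon$-DP if this holds with $\delta=0$.

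**Definition 2 (Hiding).** A random vector $Z$ *$\kappa$-hides* a vector $a$ if, for all events $B$ and both signs,
$$\Pr[Z\in B]\le e^{\kappa\varepsilon}\Pr[Z\pm a\in B]+\kappa\delta .$$

By composition and post-processing [10], if independent $Z$ and $Z'$ respectively $\kappa$-hide $a$ and $\kappa'$-hide $a'$, then $Z+Z'$ $(\kappa+\kappa')$-hides $a\pm a'$. Hiding is preserved by copying or deleting coordinates.

We use the *binary mechanism* [11, 12]. Given a list of at most $2^{\ell-1}$ disjoint counts, each multiplied by $\varepsilon$, it adds independent $\mathrm{Lap}(\ell/\beta)$ noise to every dyadic interval sum. It is $\beta\varepsilon$-DP, and it estimates any interval sum using at most $2\ell$ noise terms.

### 2.2 Summary Reports

**Definition 3 (One-Shot Mechanism).** A *one-shot mechanism* fixes a matrix $A$, possibly at random, with $\sum_i|A_{iu}|\le1$ for every leaf $u$. It observes $\varepsilon Ax$ plus independent $\mathrm{Lap}(1)$ noise in each row, and then applies arbitrary post-processing.

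This models one summary report of the API, with rounding ignored. Rows are aggregation keys, and the column constraint is the contribution bound.

## 3. Optimization Problem

### 3.1 Error Measure

Let $c_v$ be the number of records in $T_v$. Fix public weights $w_v>0$ with $\sum_vw_v=1$, and define
$$R(M,x)=\sum_v w_v\,\frac{\mathbb E\,(M_v(x)-c_v)^2}{\max(\tau,c_v)^2}.$$
If $T$ has levels $L_0,\dots,L_d$, the *level weights* are $w_v=1/((d+1)|L_i|)$ for $v\in L_i$. For these weights, $R$ is the square of the tree error $\mathrm{RMSRE}_\tau(T)$ of [1]. A vector is *consistent* if its value at each internal node is the sum of its values at the children.

We measure counts in units of $1/\varepsilon$, and write
$$y_v=\varepsilon c_v,\qquad b(t)=\max(\theta,t),\qquad \omega_v=\frac{w_v}{b(y_v)^2},\qquad \|z\|^2=\sum_v\frac{w_vz_v^2}{\theta^2}.$$
A record at leaf $u$ adds to $y$ the vector $a_u$, which equals $\varepsilon$ on $u$ and its ancestors and $0$ elsewhere. An estimate $z$ of $y$ has loss $\sum_v\omega_v(z_v-y_v)^2$.

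### 3.2 The Benchmark

A mechanism that knows $x$ could simply print its counts. As usual in instance optimality [13, 14], we therefore also test the competitor on nearby datasets.

**Definition 4 (Local Optimum).** For a set $S$ of leaves, obtain $x^S$ from $x$ by adding $j\ge0$ records with probability $(1-e^{-\varepsilon})e^{-\varepsilon j}$, independently at each leaf of $S$. Define
$$\mathrm{OPT}(x)=\inf_{M\ (\varepsilon,\delta)\text{-DP}}\ \max_S\ \mathbb E\,R(M,x^S).$$

The choice of $M$ may depend on $x$, and each leaf gains fewer than $1/\varepsilon$ records in expectation. Clearly $\mathrm{OPT}(x)$ is at most the minimax risk on $T$.

Also, $\mathrm{OPT}(x)\le R(M,x)$ for every $(\varepsilon,\delta)$-DP mechanism $M$ whose error distribution does not depend on the data, because adding records only increases the denominators. This covers every budget split followed by linear unbiased post-processing, including the best split for $x$.

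## 4. Post-processing for Relative Error

Least squares with the weights $\omega$ would need the true counts. Instead, we first bound a stricter loss that penalizes estimates of the wrong magnitude:
$$D(s,t)=\begin{cases}(s-t)^2/b(t)^2&\text{if }\tfrac12\le b(s)/b(t)\le2,\\ (s-t)^2/\theta^2&\text{otherwise.}\end{cases}$$
In the second case $b(t)\le2|s-t|$. Hence
$$\frac{(s-t)^2}{b(t)^2}\le D(s,t)\le\min\left\{\frac{(s-t)^2}{\theta^2},\ \frac{(s-t)^2+4(s-t)^4}{b(t)^2}\right\}.\tag{1}$$

**Lemma 5 (Consistency).** *Given any $s\in\mathbb R_{\ge0}^T$, one can compute in polynomial time a nonnegative consistent $z$ such that, for every dataset,*
$$\sum_v\omega_v(z_v-y_v)^2\lesssim\sum_vw_vD(s_v,y_v).$$

The proof is in Appendix A.

## 5. Privacy Budgeting over Scales

We divide the budget among *magnitudes of counts*. Large counts tolerate large noise, so they are cheap to find. Once they are found, the remaining subtrees hold few records, and these can be moved to a few representative leaves at little cost. Decreasing thresholds were used in [4], and rounding records to a net in [15]. Here the rounding error must also be bounded by $\mathrm{OPT}(x)$.

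Call a set of nodes a *bundle* if it is a union of downward paths whose top nodes are pairwise incomparable. Let $H(r)$ be the largest $w$-weight of a bundle in $T_r$, and put
$$G(z)=\max_{\text{bundles }U}\ \sum_{v\in U}\frac{w_v}{b(z_v)^2},\qquad G=G(y).$$
Then $G\le\theta^{-2}$, and we will show that $G\lesssim\mathrm{OPT}(x)$.

**Lemma 6 (Rounding).** *Let $F$ be a set of leaves of $T_r$, and let $m\ge1$. One can compute in polynomial time a set $Q\subseteq F$ with $|Q|\le2m^2+1$ and a map $F\to Q$ with the following property. Moving records of total scaled count $t$ along this map changes the scaled counts by a vector $z$ with $\sum_vw_vz_v^2\le2t^2H(r)/m$.*

Let $N_k=2^{2^k}$. Let $K\ge1$ be least with $N_K\ge n$, and let $k^*\ge0$ be least with $N_{k^*}\ge\theta$. Set $\beta_k=(2^{-k}+2^{-|k-k^*|})/8$.

**Algorithm 1: Pilot**

Start with $V=\emptyset$ (the *settled* nodes) and $F$ equal to the set of all leaves. For $k=K,K-1,\dots,1$, call the highest unsettled nodes *active*. For each active node $r$, make the following *call*:

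1. If $k=K$, let $Q_r=F$. Otherwise apply Lemma 6 to $F\cap T_r$ with $m=N_k^6$ to get $Q_r$, move the records, and replace $F\cap T_r$ by $Q_r$. Write $y^k$ for the scaled counts after the moves of round $k$.
2. Run the binary mechanism on $Q_r$ in depth-first order, with $\ell=13\cdot2^k+1$ and $\beta=\beta_k$. This gives estimates $\tilde y_v=y^k_v+\xi_v$ for $v\in T_r$, with $\tilde y_v=\xi_v=0$ if $T_v\cap Q_r=\emptyset$.
3. Settle every $v\in T_r$ such that $\tilde y\ge N_{k-1}$ on the whole path from $r$ to $v$, and keep its estimate $\tilde y_v$.

Note that $|Q_r|\le N_k^{13}$ in every call. Given the earlier outputs, the position of a record depends only on its original leaf, and the record enters at most one call per round. Since $\sum_k\beta_k\le\frac12$, the pilot is $(\varepsilon/2)$-DP. It uses $O(\log\log n)$ rounds of Laplace measurements.

**Theorem 7 (Depth-Independent Error).** *Take $s_v=\tilde y_v$ on $V$ and $s_v=0$ elsewhere, and apply Lemma 5. This polynomial-time $\varepsilon$-DP algorithm satisfies*
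$$R\lesssim\frac{\log^3(2\theta)}{\theta^2}$$
*for every tree, all weights and every dataset. Conversely, when $\theta$ exceeds an absolute constant, there is a tree with level weights on which every $\varepsilon$-DP mechanism has $R\gtrsim\log^3(2\theta)/\theta^2$ on some dataset.*

To analyze the pilot, let $y^0$ equal $y^1$ on $V$ and $0$ elsewhere. Records move only inside active subtrees, so $y^0_v=y^k_v$ for a node $v$ settled in round $k$. For such a node, define
$$\Delta_k=N_{k-1}/8,\qquad I_v=[\tilde y_v-\Delta_k,\ \tilde y_v+\Delta_k],\qquad\hat\omega_v=w_v/b(\tilde y_v)^2 .$$
Call $v$ *good* if $|\xi_v|\le\Delta_k$ and $|y_v^k-y_v|\le\Delta_k$, and *bad* otherwise. A good node has $\frac34\tilde y_v\le y_v\le\frac54\tilde y_v$, and therefore
$$y_v\ge\tfrac12N_{k-1},\qquad \tfrac12\le\hat\omega_v/\omega_v\le2,\qquad w_vD(s,y_v)=\omega_v(s-y_v)^2\ \text{ for }s\in I_v.\tag{2}$$

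**Lemma 8.** *The pilot satisfies the following.*

- *(Bias) For $0\le k\le K$, we have $\mathbb E\,G(y^k)\lesssim G$ and $\mathbb E\|y^k-y\|^2\lesssim G/N_k^2$.*
- *(Bad Nodes) For $v$ settled in round $k$, let $\Gamma_v=w_v\sup_{s\in I_v}D(s,y_v)+N_k\hat\omega_v$. Then $\mathbb E\sum_{v\text{ bad}}\Gamma_v\lesssim G$.*

Appendix B proves Lemmas 6 and 8 and Theorem 7.

## 6. Privacy Budgeting without a Prior

The pilot leaves a public design problem. Let $\Phi_\kappa$ be the infimum of $\sum_{v\in V}\hat\omega_v\mathbb EZ_v^2$ over random vectors $Z\in\mathbb R^V$ that $\kappa$-hide $a_u|_V$ for every $u$ in the final set $F$.

**Algorithm 2: PriorFree($\kappa$)**

1. Run the pilot.
2. Draw $Z$ from a feasible distribution with objective at most $2\Phi_\kappa$.
3. For $v\in V$, let $s_v$ be the point of $I_v$ nearest to $y^0_v+Z_v$. Let $s_v=0$ elsewhere.
4. Apply Lemma 5 to $s$ and return the result divided by $\varepsilon$.

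**Theorem 9 (Instance Optimality).** *There are absolute constants $C,\kappa_0,\varepsilon_0>0$ such that the following holds. Let $\mathcal A$ be Algorithm 2 with $\kappa=\frac12$ if $\varepsilon\le\varepsilon_0$, and with $\kappa=\kappa_0$ otherwise. Its output is nonnegative and consistent. For every tree, all weights and every dataset $x$,*
$$R(\mathcal A,x)\le C\cdot\mathrm{OPT}(x).$$
*The algorithm is $(\varepsilon,\delta)$-DP if $\varepsilon\le\varepsilon_0$, and $(C\varepsilon,C\delta)$-DP otherwise.*

We do not give an efficient procedure for Step 2. Any routine that solves that problem within a factor $\alpha$ yields $R\lesssim\alpha\cdot\mathrm{OPT}(x)$, by the same proof.

The proof converts an arbitrary competitor into a feasible noise distribution. Reductions to data-independent noise are known for worst-case additive error [16, 17], but they average over very large datasets, which would change our denominators. The next lemma is a local version.

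**Lemma 10 (Noise Extraction).** *Let $S$ be a set of leaves and $U$ a set of nodes with $1\le|S\cap T_v|\lesssim b(y_v)$ for all $v\in U$. For every $\rho>\mathrm{OPT}(x)$, there is a random $Z\in\mathbb R^U$ that $10$-hides $a_u|_U$ for all $u\in S$ and satisfies*
$$\sum_{v\in U}\omega_v\mathbb EZ_v^2\lesssim\rho,\qquad\mathbb EZ_v^2\gtrsim1\ \text{ for all }v\in U.$$

The set $F$ is too large to serve as $S$. We apply Lemma 10 to a sparse subset of it, and hide the remaining leaves using copies of the extracted noise.

**Lemma 11.** *Fix any outcome of the pilot, and let $V_g$ be its set of good nodes. For every $\rho>\mathrm{OPT}(x)$, there is a random $Z\in\mathbb R^{V_g}$ that $O(1)$-hides $a_u|_{V_g}$ for all $u\in F$ and has $\sum_{v\in V_g}\omega_v\mathbb EZ_v^2\lesssim\rho$.*

Finally, for small $\varepsilon$, a constant loss in privacy can be exchanged for a constant loss in error.

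**Lemma 12 (Rescaling).** *If $\kappa\ge1$ and $\kappa\varepsilon\le56^{-2}$, then $\Phi_{1/2}\lesssim\kappa^2\Phi_\kappa$.*

Appendix C proves these lemmas and Theorem 9.

## 7. A Single Summary Report

The pilot changes its keys between rounds. The next theorem shows that this matters.

**Theorem 13 (One-Shot Error).** *For every tree and all weights, some one-shot mechanism has $R\lesssim\log^{O(1)}(2\theta)/\theta$ on every dataset. Conversely, there is a complete tree with level weights on which every one-shot mechanism has $R\gtrsim1/\theta$ on some dataset.*

Neither bound imposes consistency. By Theorem 7, $\mathrm{OPT}(x)\lesssim\log^3(2\theta)/\theta^2$ for all $x$, so no one-shot mechanism can satisfy the guarantee of Theorem 9. The proof is in Appendix D.

## 8. Conclusion and Future Directions

For average relative error on trees, a private pilot can replace prior knowledge of the counts, and the optimal error is bounded independently of depth. The results are theoretical: our constants are large, $\varepsilon_0$ is small, and the hard tree in Theorem 13 has very large degree. We have not addressed practical variants of the pilot, an efficient implementation of Step 2, or the regimes $\varepsilon>1$ and $\tau<1/\varepsilon$. It would also be interesting to know whether a constant number of rounds suffices.

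## References

1. M. Dawson et al. Optimizing hierarchical queries for the Attribution Reporting API. AdKDD 2023. arXiv:2308.13510.
2. M. Hay, V. Rastogi, G. Miklau, D. Suciu. Boosting the accuracy of differentially private histograms through consistency. VLDB 2010.
3. G. Cormode, C. Procopiuc, D. Srivastava, E. Shen, T. Yu. Differentially private spatial decompositions. ICDE 2012.
4. B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, K. Wu. On differentially private counting on trees. ICALP 2023.
5. C. J. Lebeda, H. Wu. Hierarchies for free: Optimal pure-DP heavy hitters on trees. arXiv:2612.48697.
6. E. Bao, G. Cormode, X. Xiao, T. Yu. BetweenCut: Private heavy-node classification with doubly logarithmic error in tree height. arXiv:2610.10075.
7. X. Xiao, G. Bender, M. Hay, J. Gehrke. iReduct: Differential privacy with reduced relative errors. SIGMOD 2011.
8. C. Li, M. Hay, G. Miklau, Y. Wang. A data- and workload-aware algorithm for range queries under differential privacy. VLDB 2014.
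9. J. Zhang, X. Xiao, X. Xie. PrivTree: A differentially private algorithm for hierarchical decompositions. SIGMOD 2016.
10. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
11. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.
12. T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
13. H. Asi, J. Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS 2020.
14. T. Dick, A. Kulesza, Z. Sun, A. T. Suresh. Subset-based instance optimality in private estimation. ICML 2023.
15. J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. SODA 2019.
16. A. Bhaskara, D. Dadush, R. Krishnaswamy, K. Talwar. Unconditional differentially private mechanisms for linear queries. STOC 2012.
17. A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. STOC 2020.
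18. C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650.

## A. Proof of Consistency

*Proof of Lemma 5.* Let $z$ minimize
$$\Lambda(z)=\sum_vw_v\left[\frac{(z_v-s_v)^2}{b(s_v)^2}+\frac{(z_v-2b(s_v))_+^2}{\theta^2}\right]$$
over nonnegative consistent vectors. This is a convex quadratic program.

Evaluate the bracket at $y_v$. In the first case of the definition of $D$, its first term is at most $4D(s_v,y_v)$ and its second term vanishes. In the second case, each term is at most $D(s_v,y_v)$. Thus $\Lambda(z)\le\Lambda(y)\le4\sum_vw_vD(s_v,y_v)$.

If $b(y_v)\ge b(s_v)/2$, then
$$\frac{(z_v-y_v)^2}{b(y_v)^2}\le\frac{8(z_v-s_v)^2}{b(s_v)^2}+2D(s_v,y_v).$$
Otherwise $s_v=b(s_v)>2y_v$ and $D(s_v,y_v)=(s_v-y_v)^2/\theta^2$, and
$$|z_v-y_v|\le2s_v+(z_v-2s_v)_+\le4|s_v-y_v|+(z_v-2b(s_v))_+ .$$
Summing over $v$ bounds the loss by a constant times $\Lambda(z)+\sum_vw_vD(s_v,y_v)$. ∎

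## B. Proof of Depth Independence

*Proof of Lemma 6.* The value $H(r)$ is the larger of the heaviest path weight from $r$ and the sum of $H$ over the children of $r$, so it can be computed recursively.

Let $\eta=H(r)/m$. Process $T_r$ bottom-up. Mark $v$ if some downward path $P_v$ starting at $v$ has weight at least $\eta$ and contains no other marked node. The paths $P_v$ are pairwise disjoint, since of two intersecting downward paths, one contains the top of the other.

Pairwise incomparable marked nodes give a bundle, so there are at most $m$ of them. Now consider the marked nodes $v$ on one path $\pi$ from $r$ to a leaf. The pieces $P_v\cap\pi$ have total weight at most $H(r)$. The pieces $P_v\setminus\pi$ form a bundle, so they also have total weight at most $H(r)$. Hence $\pi$ has at most $2m$ marked nodes, and there are at most $2m^2$ in all.

Group the leaves of $F$ by their lowest marked ancestor, counting a leaf as its own ancestor, with one extra group for leaves that have none. Map each group to one of its members. The unmarked path above any leaf has weight less than $\eta$. Moving one record therefore changes counts on nodes of total weight less than $2\eta$, and the triangle inequality finishes the proof. ∎

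For a call at $r$ in round $k$, let $\Xi_r=\max_{v\in T_r}|\xi_v|$. This is at most $2\ell$ times the largest magnitude among fewer than $2^\ell$ Laplace variables of scale $\ell/\beta_k$. Both $\ell$ and $1/\beta_k$ are $O(2^k)$. So, conditionally on the past, $\mathbb E\,\Xi_r^p=O(16^{pk})$ for each fixed $p$. Since $N_k$ grows doubly exponentially,
$$\mathbb E(N_{k-1}+\Xi_r)^4\lesssim N_{k-1}^4,\qquad\mathbb E\,\Xi_r^2\lesssim N_k,\qquad\mathbb E\big[\Xi_r^6\,\mathbf 1\{\Xi_r>\Delta_k\}\big]\lesssim N_k^{-14}.\tag{3}$$
The last bound uses $p=36$.

Let $G_r$ be defined like $G(y^k)$, using only bundles in $T_r$. It is determined before the noise of round $k$ is drawn. Active nodes are incomparable, so $\sum_rG_r\le G(y^k)$.

*Proof of Lemma 8.* **(Bias)** Consider a call at $r$ in round $k+1$, and put $t=N_k+\Xi_r$. After the call, each highest unsettled node $r'\in T_r$ has $\tilde y_{r'}<N_k$, so $y^{k+1}_{r'}\le t$. Thus $b(y_v^{k+1})\le\theta t$ on $T_{r'}$, which gives
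$$\sum_{r'}H(r')/\theta^2\le t^2G_r.$$
For $k\ge1$, Lemma 6 shows that $T_r$ contributes at most $2t^4G_r/N_k^6$ to $\|y^k-y^{k+1}\|^2$. For $k=0$, zeroing the counts in $T_{r'}$ contributes at most $t^2H(r')/\theta^2$, by the triangle inequality over its records. This gives the same bound up to a constant. By (3),
$$\mathbb E\|y^k-y^{k+1}\|^2\lesssim N_k^{-2}\,\mathbb E\,G(y^{k+1}).\tag{4}$$

Since $|1/b(s)-1/b(s')|\le|s-s'|/\theta$, we have $\sqrt{G(z')}\le\sqrt{G(z)}+\|z-z'\|$. Minkowski's inequality and (4) now give
$$\sqrt{\mathbb E\,G(y^k)}\le\big(1+O(1/N_k)\big)\sqrt{\mathbb E\,G(y^{k+1})}.$$
The product of these factors is bounded and $y^K=y$, so $\mathbb E\,G(y^k)\lesssim G$. Summing the square roots of (4) over the indices from $k$ to $K-1$ gives the second claim.

**(Bad Nodes)** Fix a round $k$, and condition on everything before its noise is drawn. Let $e_v=|y^k_v-y_v|$, and note that $\Delta_k\ge\frac14$. A bad node of the call at $r$ is of one of two kinds.

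If $e_v>\Delta_k$, then $|s-y_v|\le e_v(2+4\Xi_r)$ for $s\in I_v$. By (1), $\Gamma_v\lesssim(N_k+\Xi_r^2)\,w_ve_v^2/\theta^2$. By (3), these nodes contribute $O(N_k\|y^k-y\|^2)$ in conditional expectation.

Otherwise $e_v\le\Delta_k<|\xi_v|\le\Xi_r$. Then $|s-y_v|\le3\Xi_r$ for $s\in I_v$, and $N_k\le64\,\Xi_r^2$. Also
$$b(y_v^k)\le(1+\Xi_r)\min\{b(y_v),b(\tilde y_v)\}.$$
By (1), $\Gamma_v\lesssim\Xi_r^6\,w_v/b(y_v^k)^2$. The nodes with $\xi_v\ne0$ lie on at most $N_k^{13}$ downward paths, so the sum of $w_v/b(y_v^k)^2$ over them is at most $N_k^{13}G_r$. By (3), they contribute $O(G_r/N_k)$.

By the bias bounds, round $k$ contributes $O(G/N_k)$ in expectation. Summing over $k$ completes the proof. ∎

*Proof of Theorem 7.* **(Upper Bound)** By Lemma 5, it suffices to bound $\mathbb E\sum_vw_vD(s_v,y_v)$. Unsettled nodes contribute at most $\|y^0-y\|^2$, and bad nodes at most $\sum\Gamma_v$. By (2), a good node of round $k$ contributes at most
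$$\frac{2w_v(y^0_v-y_v)^2}{\theta^2}+\frac{2w_v\xi_v^2}{b(N_{k-1}/2)^2}.$$
In round $k$ we have $\mathbb E\xi_v^2\lesssim\ell^3/\beta_k^2\lesssim8^k4^{|k-k^*|}$. Lemma 8 therefore gives
$$R\lesssim G+\sum_{k\ge1}\frac{8^k4^{|k-k^*|}}{b(N_{k-1}/2)^2}.$$
The terms with $k\le k^*$ sum to $O(8^{k^*}/\theta^2)$. So do the others, because $N_{k^*+j}\ge\theta\,2^{2^j-1}$ for $j\ge0$. Finally, $G\le\theta^{-2}$ and $2^{k^*}\le2\log(2\theta)$.

**(Lower Bound)** We use the following result of Harrison and Leeman [18, Theorem 1]. If $\varepsilon\le1$ and $\varepsilon m$ exceeds an absolute constant, every $\varepsilon$-DP mechanism for the $m$ prefix sums of a vector in $\{0,1\}^m$ has mean squared error $\Omega(\log^3(\varepsilon m)/\varepsilon^2)$ on some input.

Take a path of $m$ nodes, rooted at one end, and attach a leaf to each node. The path counts are the prefix sums of the leaf counts, and all level weights are at least $1/(4m)$. For $m=\lfloor\tau\rfloor$ and binary data, no count exceeds $\tau$. Hence $R\gtrsim\log^3(\varepsilon m)/\theta^2$ on some dataset. ∎

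If the error distribution is independent of the data, the last bound holds at the empty dataset for all large $m$. Such mechanisms therefore have unbounded error as the depth grows, however they are tuned.

## C. Proof of Instance Optimality

*Proof of Lemma 10.* Choose an $(\varepsilon,\delta)$-DP mechanism $M$ with $\mathbb E\,R(M,x^S)\le\rho$. Let $X=x^S$, let $y(X)$ be its scaled counts, and let $W=\varepsilon M(X)-y(X)$.

Fix $u\in S$, and write $x'+u$ for $x'$ with one more record at $u$. For $x'$ in the support of $X$, we have $\Pr[X=x'+u]=e^{-\varepsilon}\Pr[X=x']$. Summing over this support,
$$\begin{aligned}\Pr[W+a_u\in B]&\ge\sum_{x'}\Pr[X=x'+u]\,\Pr[\varepsilon M(x'+u)-y(x')\in B]\\&\ge e^{-2\varepsilon}\big(\Pr[W\in B]-\delta\big).\end{aligned}$$
If $W'$ is an independent copy of $W$, then $W-W'$ satisfies this inequality for both $a_u$ and $-a_u$. Let $Z$ be the coordinatewise median of five independent copies of $W-W'$, restricted to $U$. Medians commute with a common shift, so $Z$ hides $a_u|_U$ with parameters $(10\varepsilon,5\delta)$.

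If $|Z_v|>t$, then three of the five copies exceed $t$ in magnitude. Hence $\Pr[|Z_v|>t]\le10(2\,\mathbb E|W_v|/t)^3$, and integration gives $\mathbb EZ_v^2\lesssim(\mathbb E|W_v|)^2$.

The scaled increment at each leaf has second moment at most $2$. The bound on $|S\cap T_v|$ therefore gives $\mathbb E\,b(y_v(X))^2\lesssim b(y_v)^2$. By Cauchy–Schwarz,
$$\frac{(\mathbb E|W_v|)^2}{b(y_v)^2}\lesssim\mathbb E\,\frac{W_v^2}{b(y_v(X))^2}.$$
Multiplying by $w_v$ and summing over $U$ proves the first bound.

For the second, $T_v$ contains a leaf of $S$. So the total variation distance between $Z_v$ and $Z_v+\varepsilon$ is at most $1-e^{-10\varepsilon}(1-\varepsilon/2)\le10.5\,\varepsilon$. Let $j=\max\{1,\lfloor1/(21\varepsilon)\rfloor\}$. Then $j\varepsilon\ge1/42$, and the distance between $Z_v$ and $Z_v+j\varepsilon$ is at most $1-e^{-10}/2$. It follows that $\Pr[|Z_v|\ge j\varepsilon/2]\ge e^{-10}/4$. ∎

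*Proof of Lemma 11.* All vectors in this proof are restricted to $V_g$. We use two facts about the final set $F$. For every call, $F\cap T_r\subseteq Q_r$. Also, every settled node has a leaf of $F$ below it, since this holds when the node is settled and later moves stay inside active subtrees.

**(Strands)** Among the good nodes settled in one call, list the lowest ones as $v_1,v_2,\dots$. The $i$th *strand* consists of the good nodes of that call that lie at or above $v_i$ but above no earlier $v_j$. The strands of all calls partition $V_g$. A good node lying between two nodes of a strand belongs to that strand.

The *exit* of $u\in F$ is the lowest good node at or above $u$. It determines $a_u$, and $a_u=0$ if there is no exit. On a strand $\sigma$ of round $k$, list the exits, if any, from top to bottom as $e_0,\dots,e_J$. The $j$th *gap* is the part of $\sigma$ strictly below $e_{j-1}$ and at or above $e_j$. The vectors $a_u$ belonging to $e_j$ and $e_{j-1}$ differ by $\varepsilon$ times the indicator of this gap.

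Let $h=h_k=N_{\max(k-3,0)}$. Distinct exits come from distinct leaves of $Q_r$, so $J\le N_k^{13}\le h^{104}$. Call a gap *heavy* if its $\omega$-weight exceeds $\omega(\sigma)/h^3$, and *light* otherwise. Let $\lambda$ be the total $\omega$-weight of the light gaps.

**(A Sparse Set of Leaves)** Select $e_0$, $e_J$, and the exit at the bottom of each heavy gap.

If $\lambda>4\omega(\sigma)/h^2$, we select further exits. In this case each light gap weighs less than $\lambda/(4h)$. Scan the light gaps from the top, closing a *group* whenever its weight reaches $\lambda/(4h)$. Each group weighs less than $\lambda/(2h)$, so we can form $2h$ groups. Select the exit at the bottom of each.

At most $2h^3$ exits are selected per strand. Let $S$ contain, for each selected exit, one leaf of $F$ with that exit.

Let $v$ be good. A lowest good node of $T_v$ is the last exit of its strand, so $S\cap T_v\ne\emptyset$. Any leaf in $S\cap T_v$ has its exit in $T_v$, so the bottom node of that exit's strand lies in $T_v$ too. The bottom nodes of round-$k$ strands are pairwise incomparable, and by (2) each has scaled count at least $N_{k-1}/2$. Since $N_{k-1}=h_k^4$ for $k\ge3$,
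$$|S\cap T_v|\le\sum_k2h_k^3\cdot\frac{2y_v}{N_{k-1}}\lesssim y_v.$$
So Lemma 10 applies with $U=V_g$ and gives a noise vector $Z^*$. Writing $\mathrm{cost}(\sigma)=\sum_{v\in\sigma}\omega_v\mathbb E(Z^*_v)^2$, we have
$$\mathrm{cost}(\sigma)\gtrsim\omega(\sigma),\qquad\sum_\sigma\mathrm{cost}(\sigma)\lesssim\rho.\tag{5}$$

**(Noise for Prefixes)** Fix a strand with $\lambda>0$. We claim that some random $\zeta\in\mathbb R^h$ $10$-hides $\varepsilon\mathbf 1_{\{1,\dots,i\}}$ for every $i\le h$ and has $\max_i\mathbb E\zeta_i^2\lesssim\mathrm{cost}(\sigma)/\lambda$.

If $\lambda\le4\omega(\sigma)/h^2$, take independent $\mathrm{Lap}(h)$ coordinates. Their second moment is $2h^2\le8\omega(\sigma)/\lambda$, which suffices by (5).

Otherwise choose in each group a node minimizing $\mathbb E(Z_v^*)^2$. These $2h$ minima sum to at most $4h\cdot\mathrm{cost}(\sigma)/\lambda$, so $h$ of them are at most $4\,\mathrm{cost}(\sigma)/\lambda$. Let $\zeta$ be the restriction of $Z^*$ to these $h$ nodes, ordered from the top. The leaves selected at the bottoms of their groups give exactly the required prefix vectors. This proves the claim.

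**(Hiding the Other Leaves)** Place the light gaps of $\sigma$, in order, at the leaves of an auxiliary complete $h$-ary tree of height $104$. Give each internal node a fresh copy of $\zeta$, and add its $i$th coordinate to every position below the node's $i$th child.

Any prefix of positions is a disjoint union of at most $104$ sets, each covering the first few children of a different internal node. The resulting noise therefore $1040$-hides $\varepsilon$ times the indicator of any prefix. Its second moments are at most $104^2\max_i\mathbb E\zeta_i^2$. The sum of two independent copies $2080$-hides $\varepsilon$ times the indicator of any interval.

Define $Z^\sigma$ by copying the value of this sum at each light gap to all nodes of the gap, with zeros elsewhere. Set $Z^\sigma=0$ for strands without light gaps. Then $\sum_v\omega_v\mathbb E(Z_v^\sigma)^2\lesssim\mathrm{cost}(\sigma)$.

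Let $Z=Z^*+\sum_\sigma Z^\sigma$, with all terms independent. The $Z^\sigma$ have disjoint supports, so (5) gives the error bound. Suppose $u\in F$ has exit $e_j$ on $\sigma$, and let $e_i$ be the nearest selected exit at or above it. Then $a_u$ is the vector of a leaf in $S$, plus $\varepsilon$ times the indicator of gaps $i+1,\dots,j$, all of which are light. The first summand is hidden by $Z^*$ and the second by $Z^\sigma$. Hence $Z$ $2090$-hides $a_u$. ∎

*Proof of Lemma 12.* Let $\gamma=\delta/\varepsilon$, and call $\sum_v\hat\omega_v\mathbb EZ_v^2$ the *cost* of $Z$. Call a density $q$ on $\mathbb R^V$ *$\alpha$-smooth* if, for every $a=a_u|_V$ with $u\in F$, the weak derivative $\partial_aq$ is integrable and
$$\int\big(|\partial_aq|-\alpha q\big)_+\le\alpha\gamma.$$
Multiplying an $\alpha$-smooth random vector by $t>0$ makes it $(\alpha/t)$-smooth. So the infimum cost of $\alpha$-smooth noise is $\Psi/\alpha^2$ for some $\Psi$, and Laplace noise shows that $\Psi$ is finite.

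For $\alpha$-smooth noise $Y$, the function $f(t)=\Pr[Y+ta\in B]$ satisfies $|f'|\le\alpha(f+\gamma)$. Thus
$$f(t)+\gamma\le e^{\alpha|t|}(f(0)+\gamma).\tag{6}$$
Taking $\alpha=\varepsilon/4$ shows that $\Phi_{1/2}\le16\Psi/\varepsilon^2$.

Now let $Z$ be feasible for $\Phi_\kappa$, and put $\eta=\kappa\varepsilon$. Let $Y,Y'$ be independent of $Z$ and of each other, with a common $\sqrt\eta$-smooth density $q$. Let $p$ be the density of $Z+Y+Y'$, and set $f(t)=\Pr[Z+Y+Y'+ta\in B]$. The hiding property of $Z$ gives
$$|f(1)-f(0)|\le2\eta(f(0)+\gamma).$$

We can write $|\partial_aq|\le\sqrt\eta\,(q+\gamma q')$ with $q'\ge0$ and $\int q'\le1$. Since $\partial_a^2(q*q)=\partial_aq*\partial_aq$, we obtain $|f''|\le\eta(f+2\gamma+\gamma^2)\le3\eta(f+\gamma)$. The density $p$ is also $\sqrt\eta$-smooth, so (6) gives $f+\gamma\le e\,(f(0)+\gamma)$ on $[0,1]$. By Taylor's formula,
$$\Big|\int_B\partial_ap\Big|=|f'(0)|\le7\eta\Big(\int_Bp+\gamma\Big).$$
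Applying this to the two sets $B=\{\pm\partial_ap>7\eta p\}$ shows that $p$ is $14\eta$-smooth. Minkowski's inequality, followed by the infimum over $q$, yields
$$\frac{\sqrt\Psi}{14\eta}\le\sqrt{\mathrm{cost}(Z)}+2\sqrt{\Psi/\eta}.$$
As $\sqrt\eta\le1/56$, the last term is at most half of the left side. Hence $\Psi\le(28\eta)^2\,\mathrm{cost}(Z)$, which proves the lemma. ∎

*Proof of Theorem 9.* Given the pilot's outputs, adding a record changes $y^0|_V$ by $a_u|_V$ for some $u\in F$. By composition, the algorithm is $((\frac12+\kappa)\varepsilon,\kappa\delta)$-DP.

At a good node, $y_v^0\in I_v$, so $|s_v-y^0_v|\le|Z_v|$. By (2),
$$w_vD(s_v,y_v)\le4\hat\omega_vZ_v^2+2w_v(y_v^0-y_v)^2/\theta^2.$$
Bad nodes contribute at most $\sum\Gamma_v$, and unsettled nodes at most $\|y^0-y\|^2$. Lemmas 5 and 8 give
$$R(\mathcal A,x)\lesssim G+\mathbb E\,\Phi_\kappa.\tag{7}$$

Fix $\rho>\mathrm{OPT}(x)$. For any bundle $U$, choose one leaf below the bottom of each of its paths. Each $v\in U$ then has exactly one chosen leaf below it. Lemma 10 gives $\omega(U)\lesssim\rho$, and so $G\lesssim\rho$.

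To bound $\Phi_\kappa$, use the noise of Lemma 11 on the good nodes. On the bad nodes, use fresh copies of the binary-mechanism noise of the calls that settled them. Each $u\in F$ belongs to $Q_r$ in every call with $u\in T_r$, so this noise $\frac12$-hides $a_u$ on the bad nodes. By (3), its second moments in round $k$ are $O(N_k)$. Thus, for $\kappa_0=2091$,
$$\Phi_{\kappa_0}\lesssim\rho+\sum_{v\text{ bad}}\Gamma_v,$$
and Lemma 8 gives $\mathbb E\,\Phi_{\kappa_0}\lesssim\rho$. If $\varepsilon\le\varepsilon_0:=56^{-2}/\kappa_0$, Lemma 12 also gives $\mathbb E\,\Phi_{1/2}\lesssim\rho$. Substitute into (7) and let $\rho$ decrease to $\mathrm{OPT}(x)$. ∎

## D. Proof of the One-Shot Bounds

*Proof of Theorem 13.* **(Upper Bound)** Choose bundles $U_1,U_2,\dots$ greedily, each covering as much uncovered weight as possible. The *index* of a node is the first $i$ for which $U_i$ contains it. The newly covered weights are nonincreasing and sum to $1$. Therefore
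$$\text{in any bundle, the nodes of index at least }i\text{ weigh at most }1/i.\tag{8}$$

Let $P$ consist of the index-$i$ nodes on one path of $U_i$. For $j\ge1$, scan $P$ from the top and close a *block* whenever its weight exceeds $2^{-j}w(P)$. This gives at most $2^j$ blocks. In each block, the nodes other than the lowest weigh at most $2^{-j}w(P)$. Let $y_{v,j}\le y_v$ be the scaled count of the lowest node in the block of $v$.

These counts are prefix sums of at most $2^j$ disjoint counts. Measure them by the binary mechanism with $\ell=j+1$ and $\beta=c/(i\log^2(2i)\,j^2)$, obtaining $y_{v,j}+\xi_{v,j}$. Different paths of a bundle involve disjoint records. So for a small absolute constant $c$, all these measurements together form a one-shot mechanism.

The noise $\xi_{v,j}$ has an exponential tail at scale $O(i\log^2(2i)j^4)$. With $t_{ij}=C'i\,(j\log(2i))^5$ for a large constant $C'$, we get $\mathbb E(|\xi_{v,j}|-t_{ij})_+^2\le j^{-2}$. For a node of index $i$, output the scaled estimate
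$$s_v=\max_j\,(y_{v,j}+\xi_{v,j}-t_{ij})_+.$$
Let $\Upsilon_v=\max_j(|\xi_{v,j}|-t_{ij})_+$, so that $\mathbb E\Upsilon_v^2\le2$. For every $j$,
$$|s_v-y_v|\le\Upsilon_v+\min\{y_v,\ y_v-y_{v,j}+2t_{ij}\}.\tag{9}$$
We stop measuring at the first $j$ for which all blocks are singletons. Inequality (9) remains true for larger $j$, since $t_{ij}$ increases.

The terms $\Upsilon_v$ and the nodes with $y_v<1$ contribute $O(\theta^{-2})$ to $R$. It remains to bound the minimum in (9) on the sets $X_N=\{v:N\le y_v<2N\}$, for $N=1,2,4,\dots$. Each $X_N$ is a bundle, because counts are monotone along paths and no node of $X_N$ has two incomparable descendants in it. On $X_N$, use $j=\lceil\log(\theta N^2)\rceil+1$.

On each $P$, the nodes of $X_N$ with $y_v-y_{v,j}>1$ lie in at most $2N$ blocks, and none is the lowest node of its block. Over all $P$, their weight is at most $2N2^{-j}\le1/(\theta N)$. The minimum in (9) is at most $y_v$, so this also bounds their contribution.

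For the other nodes of $X_N$, the minimum is at most $\min(2N,3t_{ij})$. Group the indices below $N$ dyadically, put the remaining indices in one group, and apply (8). These nodes contribute $O(N\log^{20}(2\theta N)/b(N)^2)$. Summing over $N$ gives $R\lesssim\log^{20}(2\theta)/\theta$.

**(Lower Bound)** Let $m=\lceil\tau\rceil$, $t=\varepsilon m\le2\theta$, $d=\lceil12t\rceil$, and $\eta=\exp(-e^{2t})/36$. Take the complete $B$-ary tree of depth $d$, with $B$ large enough that $(2/\eta)\log(1+tB)\le B/6$.

Choose a level $j\in\{1,\dots,d\}$ uniformly. Independently for each $v\in L_j$, draw a fair bit $z_v$ and a uniform leaf $u_v$ below $v$, and place $mz_v$ records at $u_v$. We reveal $j$ to the mechanism and fix its matrix $A$.

Let $\alpha_i(v)$ be the average of $|A_{iu}|$ over the leaves below $v$, so that $\sum_i\alpha_i(v)\le1$. For a node $v$ with parent $p$, call row $i$:

- *shared* if $\alpha_i(p)>\eta/2$;
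- *local* if it is not shared and $\alpha_i(v)\ge\eta$;
- *faint* otherwise.

Let $\mu(v)=\sum_{i\text{ local}}\alpha_i(v)$. Along a uniformly random path $v_0,\dots,v_d$ from the root, $M_l=\alpha_i(v_l)$ is a martingale. For $g(s)=\min(2s,\eta)$,
$$\mathbb E\big[M_l\mathbf 1\{M_{l-1}\le\eta/2,\ M_l\ge\eta\}+g(M_l)\ \big|\ v_{l-1}\big]\le g(M_{l-1}).$$
Indeed, the bracket is at most $2M_l$ when $M_{l-1}\le\eta/2$, and at most $\eta$ otherwise. Summing over $l$ and $i$ gives $\mathbb E\sum_l\mu(v_l)\le2$. So $\mu(v)$ has average at most $2/d$ over $j$ and $v\in L_j$.

Fix $p\in L_{j-1}$ and condition on the data outside $T_p$. Let $z$ and $u$ collect the bits and leaves of its children. Split the report $Y$ into the shared rows $Y'$ and the remaining rows $Y''$. These are independent given $(z,u)$, so the mutual information satisfies
$$I(z;Y)\le I(z,u;Y')+I(z;Y'').$$

There are at most $2/\eta$ shared rows. The signal in each lies in an interval of length $2tB$. The supremum of the corresponding Laplace densities therefore has integral at most $1+tB$, so the row carries at most $\log(1+tB)$ bits. Thus $I(z,u;Y')\le B/6$.

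By independence, $I(z;Y'')$ is at most the sum over children $v$ of the information about $z_v$ given all data outside $T_v$. For a fair bit, this information is at most the total variation distance between the two conditional laws. The local rows contribute at most $t\mu(v)$ to that distance.

For the faint rows, the likelihood ratio for a shift $tA_{iu}$ has mean $1$ and differs from $1$ by at most $e^t|A_{iu}|$. Let $u',u''$ be independent uniform leaves below $v$, and put $W=\sum_{i\text{ faint}}|A_{iu'}A_{iu''}|$. Then $0\le W\le1$ and $\mathbb EW\le\eta$. The $\chi^2$-divergence on these rows is therefore at most
$$\mathbb E\exp(e^{2t}W)-1\le\eta\exp(e^{2t})=1/36,$$
so they contribute at most $1/6$ to the distance.

The bits are independent, so $\sum_vI(z_v;Y)\le I(z;Y)$. The average information per bit is thus at most $\frac16+\frac{2t}d+\frac16\le\frac12$. By Fano's inequality and concavity of entropy, every decoder has average error probability at least $1/10$.

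An estimate of $c_v\in\{0,m\}$ with error below $m/2$ reveals $z_v$, and $\max(\tau,c_v)\le m$. The expected risk is therefore at least $1/(40(d+1))\gtrsim1/\theta$. The data distribution does not depend on $A$, so the bound also holds when $A$ is random. ∎
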